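# Gambling Versus Sequential Compression: The Worst-Case Gap Between Monotone and A Priori Complexity Is at Least a Power of log n

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sequential code yields a gambler whose capital doubles for each bit that the code saves. For a single computable gambler the converse holds within a constant. For the universal gambler, the loss in the converse is the difference between the monotone complexity $Km$ and the a priori complexity $KM$. Over binary strings of length at most $n$, this difference is at most about $\log n$, and the best known lower bound, due to Day, is of order $\log\log n$. It is shown that the largest difference is at least $(\log n)^{1/14}$ for all large $n$. The advantage is attained by an effectively enumerated portfolio of finite state gamblers. The proof presents the machines to the coder in a random hierarchical order, under which the well-used part of the code space is porous at many different scales.

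**Index Terms**—Gambling, finite state machine, data compression, monotone complexity, algorithmic probability.

## I. INTRODUCTION

Since the work of Kelly [1] and Cover [2], a gambler's capital and a code's length have been treated as two measurements of one quantity. If a binary string $x$ of length $|x|$ is described sequentially by $l(x)$ bits, then at even odds a unit of capital can be turned into

$$S(x)\ge 2^{|x|-l(x)}. \tag{1}$$

Feder [3] develops this relation for finite state (FS) machines, and proves (1) for a class of adaptive variable-to-variable length codes. His point of departure is the unrestricted form of the relation [3, Eqs. (3), (4)]. There the shortest description is identified with Solomonoff's probability [4], and (1) becomes an equality. This paper asks how far that equality can fail.

A *sequential decoder* is a recursively enumerable set of pairs $(p,x)$ of binary strings such that comparable codewords $p$ have comparable outputs $x$. Two strings are comparable if one is a prefix of the other. Let $l(x)$ be the length of the shortest codeword with an output that extends $x$. Some decoder minimizes $l$ within an additive constant, and its length function is the *monotone complexity* $Km$.

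A *semimeasure* is a nonnegative function $\nu$ that is at most 1 on the empty string and satisfies $\nu(x)\ge\nu(x0)+\nu(x1)$. Among the semimeasures computable from below, one is largest within a constant factor [5]. Its negative logarithm is the *a priori complexity* $KM$. Thus $2^{|x|-KM(x)}$ is the capital of the universal gambler. Logarithms are to base 2.

Relation (1) says that $KM\le Km+O(1)$. Levin [6] showed that every computable gambler, and so every FS gambler with rational wagers, is matched by a code within a constant. He conjectured that $Km=KM+O(1)$. Gács [7] disproved this, with an extremely slowly growing lower bound for binary strings. Day [8] showed that, for each $c<1$, the difference exceeds $c\log\log|x|$ for infinitely many $x$. In the other direction [7], [9],

$$Km(x)-KM(x)\le \log|x|+O(\log\log|x|). \tag{2}$$

We improve the lower bound exponentially, and the gambler that we use is made of FS machines. An *enumerable portfolio* is an algorithmically generated list of FS gamblers with rational wagers, together with rational initial stakes whose sum is at most 1. Its capital $S(x)$ is the sum of their capitals. Since $2^{-|x|}S(x)$ is a semimeasure computable from below,

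$$KM(x)\le |x|-\log S(x)+O(1). \tag{3}$$

**Theorem 1:** There is an enumerable portfolio such that the following hold for every sequential decoder.

a) For every sufficiently large $n$, some string $x$ with $|x|\le n$ satisfies
$$\log S(x)-\big(|x|-l(x)\big)\ge(\log n)^{1/14}. \tag{4}$$

b) There is an infinite sequence whose prefix $x=x_1\cdots x_n$ satisfies (4) for infinitely many $n$.

Both statements also hold with $Km(x)-KM(x)$ as the left side of (4).

Together with (2), this places the worst-case gap between two powers of $\log n$. In terms of capital, the gambler's advantage can exceed every power of $\log n$.

The reduction to a game, and the idea of gaining a little at each level of a recursion, come from Gács and Day; see also [9, Ch. 5]. What is new is the strategy for one level of the recursion, and its analysis.

Section II reduces Theorem 1 to a packing game. Section III describes a random strategy for that game, and Section IV analyzes it. Conclusions appear in Section V.

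## II. FROM GAMBLING TO PACKING

Throughout, $t$ is a sufficiently large integer, and

$$a=\lfloor t/(30\log t)\rfloor,\qquad A=2^a .$$

### A. The Packing Game

Given $N$, put $b=2^N$ and $Z=b^N$. Consider the complete $b$-ary tree with its root at level 0 and its $Z$ leaves at level $N$. For $0\le k<N$, an *interval of level $k$* is a set $[j\ell_k,(j+1)\ell_k)$, where $j$ is an integer and $\ell_k=b^{N-k}/4$. The word "interval" always refers to these sets. Any two intervals are nested or disjoint. Lebesgue measure is also written $|\cdot|$.

The gambler presents distinct leaves, one at a time. After each one, the coder marks a *region* for that leaf. This is a subset of the line of measure at most $A$, disjoint from the earlier regions. Points that lie in no region are *holes*.

When the gambler stops, a node is *heavy* if at least a quarter of the leaves below it were presented. For each heavy node of level $k<N$, the coder must choose an interval of level $k$ that meets only regions of leaves below that node. Distinct nodes must get distinct intervals. The *waste* is the measure of the holes in the union of the chosen intervals. It is infinite if no choice is possible.

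**Theorem 2:** From $t$ one can compute $N$ and $d>0$, with $\log N$ and $\log(1/d)$ both $O(t^{13}\log^2t)$, such that against every strategy of the coder, some sequence of presentations causes waste at least $dZ/24$.

Theorem 2 is proved in Sections III and IV. We first show that its small waste can be accumulated.

### B. The Coding Game

Fix a string $y$ and a row of $Q$ positions, where $Q$ is a power of 2. The gambler puts chips, one at a time, on extensions of $y$. Let $w(x)$ be the number of chips on $x$ and its extensions.

After each chip, the coder must ensure that every extension $x$ of $y$ with $w(x)\ge1$ owns an aligned dyadic range of at least $w(x)$ positions. Ownership is permanent, and incomparable strings must own disjoint ranges. A coder who cannot comply loses.

**Theorem 3:** From $t$ one can compute a power of two $W$ and an integer $n_t$, with $\log n_t=O(t^{13}\log^2t)$, such that the gambler wins when $Q=AW$. The strategy is computable from $t$ and $y$. It uses at most $W$ chips, on strings of length at most $|y|+n_t$.

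*Proof:* Put $A_i=1+id/24$ and $W_i=Z^i$. Let $i^*$ be the least $i$ with $A_i>A$, and set $W=W_{i^*}$ and $n_t=i^*(N^2+1)$.

We prove the following by induction on $i\le i^*$. At any extension $z$ of $y$, the gambler can spend exactly $W_i$ chips on extensions of $z$ of length at most $|z|+i(N^2+1)$. Afterwards, unless the coder has lost, the extensions of $z$ together own at least $A_iW_i$ positions. For $i=0$, one chip on $z$ suffices.

For the step from $i$ to $i+1$, embed the packing tree below $z0$, using $N$ bits per level. Take $W_i$ positions as the unit of length. To present a leaf, play strategy $i$ at it. Its region consists of the first $\lceil A_iW_i\rceil$ positions that its extensions then own. These regions are disjoint and have measure at most $A$.

Since regions are sets of positions, this packing game is finite. By Theorem 2 and backward induction, the gambler has a strategy that forces waste $dZ/24$, and can find it by exhaustive search.

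When that strategy stops, a heavy node of level $k$ has at least $\ell_kW_i$ chips below it. It therefore owns a range containing an interval of level $k$, and these intervals form a legal choice in the packing game. Hence the extensions of $z0$ own at least $dZW_i/24$ positions outside the regions.

Now play strategy $i$ at distinct strings $z1z'$ with $|z'|=N^2$, until it has been played $Z$ times in all. The positions owned below $z1$ are disjoint from those owned below $z0$. The total is at least $ZA_iW_i+dZW_i/24=A_{i+1}W_{i+1}$, which completes the induction.

For $i=i^*$ the total exceeds $Q$, so the coder has lost. $\square$

*Proof of Theorem 1:* Let $y_t$ be a computable list of strings, with $|y_t|\le t$, in which every string occurs infinitely often. For all large $t$ in parallel, play the strategy of Theorem 3 at $y_t$ against the optimal decoder. A codeword $p$ with $|p|\le\log Q$, whose output extends $x$, gives $x$ the range of $Q2^{-|p|}$ positions named by $p$. Incomparable strings receive disjoint ranges. After each chip, wait until the enumeration of the decoder has met the coder's obligations.

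For each chip placed on a string $z$ in game $t$, add one machine to the portfolio, with stake $1/(t^2W)$. This machine wagers everything on the successive symbols of $z$, and afterwards bets evenly. The stakes sum to less than 1, and $S(x)\ge2^{|x|}w(x)/(t^2W)$.

The coder loses, so in each game some wait never ends. Thus some extension $x$ of $y_t$, with $|x|\le t+n_t$ and $w(x)\ge1$, has $Km(x)>\log(AW/w(x))$. It follows that

$$\log S(x)-\big(|x|-Km(x)\big)\ge a-2\log t. \tag{5}$$

For a), take $t=\lfloor(\log n)^{2/27}\rfloor$. For large $n$ we have $t+n_t\le n$, and the right side of (5) exceeds $(\log n)^{1/14}$ by an amount that tends to infinity. This absorbs the constants in $l\ge Km-O(1)$ and in (3).

For b), note that $a-2\log t-(\log(t+n_t))^{1/14}\to\infty$. So every string has a proper extension $x$ that satisfies (4) with $n=|x|$. Extend repeatedly. $\square$

## III. A RANDOM ORDER OF PRESENTATION

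The coder has area $A$ per leaf but must serve $N\gg A$ levels, so nearly full intervals have to be deeply nested. The gambler will go through the tree in passes, skipping random subtrees in each pass. To finish filling a large interval, the coder must then spoil smaller intervals inside it, which belong to the skipped subtrees. One thinned-out arrangement of intervals could absorb many such losses at the same scale. We therefore make different passes act at different scales.

### A. Addresses and Scales

Define

$$
\begin{aligned}
&J=t+1,\qquad \kappa=\frac1{20J^2},\qquad s=20J^2t,\qquad C=16ts,\\
&m=\lceil 8C\log J\rceil,\qquad g_0=a+5,\qquad g=g_0+s,\qquad R=\lceil 2s\log t\rceil,\\
&X=R(t+1)m,\qquad \Lambda=g_0(m+t)X+4,\qquad d=2^{1-\Lambda}.
\end{aligned}
$$

Then $m=O(t^4\log t)$, $X=O(t^8\log^2t)$ and $\Lambda=O(t^{13}\log^2t)$.

An *address* is a word of length at most $g$ over $\{1,\dots,m+t\}$. The last $t$ letters of this alphabet are called *late*. An address of length between 1 and $g_0$ is *short*. The number of short addresses is at most

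$$t^{5g_0}\le t^{25}2^{t/6}. \tag{6}$$

A *late tree* is a set consisting of a short address $\alpha_0$ and some of its extensions by late letters, closed under taking prefixes of length at least $|\alpha_0|$.

Each address receives a color $\chi(\alpha)\in\{1,\dots,C\}$ and a *scale*

$$e(\alpha)=2C(g-|\alpha|)+\chi(\alpha).$$

Addresses of different lengths have different scales.

**Lemma 1:** The colors can be chosen so that every late tree with at least $R$ addresses uses at least $s$ distinct scales.

*Proof:* Choose the colors independently and uniformly. It suffices to consider trees with exactly $R$ addresses. There are at most $(4t)^R$ of them for each $\alpha_0$.

Expose the colors of one tree in a fixed order. If it uses fewer than $s$ scales, then fewer than $s$ positions show a new scale. There are at most $2^R$ choices of these positions. Each other position repeats one of their scales with conditional probability at most $s/C=1/(16t)$. By (6), the probability that some tree fails is at most

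$$2^t(8t)^R(16t)^{s-R}=2^{t-R}(16t)^s<1. \qquad\square$$

Fix the first such coloring. Put $E=e(\emptyset)$ and $N=J^E$, so that $\log N=O(t^7\log t)$. For a nonempty address $\alpha=\beta p$ with last letter $p$, put

$$r_\alpha=J^{e(\beta)-e(\alpha)}\in[J^C,J^{3C}],\qquad \varphi_\alpha=2^{t/3}/r_\alpha .$$

Also put $\varphi_\emptyset=0$ and $\varepsilon=N^{-2}$. For nonempty $\alpha$ we have $\varphi_\alpha<1$ and

$$\varepsilon\le\min\{\varphi_\alpha/4,\;2^{-t}\},\qquad m\ge t^2+11+\log(1/\varphi_\alpha). \tag{7}$$

### B. Runs and Passes

An *$e$-block* is a set of levels $\{jJ^e,\dots,(j+1)J^e-1\}$. For $e\ge1$ it consists of $J$ consecutive $(e-1)$-blocks, called its *segments* and numbered $0,\dots,t$.

Let $u$ be a node at the first level of an $e(\alpha)$-block. Its descendants $J^{e(\alpha)}$ levels down are the *exits*. Its descendants at the first levels of segments $1,\dots,t$ are the *gates*. The procedure $\mathrm{RUN}(\alpha,u,f)$ applies an action $f$ to some of the exits, at most once to each.

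If $|\alpha|=g$, it applies $f$ to all exits in lexicographic order. Otherwise it proceeds as follows, with all random choices independent.

1. Each exit is *reserved* with probability $\varphi_\alpha$.
2. Passes $p=1,\dots,m+t$ are made in order. At the start of a pass, each gate is *closed* with probability $1/(4J)$ and each exit with probability $1/2$, for that pass only.
3. Pass $p$ is the call $\mathrm{RUN}(\alpha p,u,F)$, where $F(z)$ is the following action.
   - If $z$ is closed, do nothing.
   - If $z$ is an open exit, call $f(z)$, provided that it has not yet been called and that $z$ is eligible. Unreserved exits are eligible for $p\le m$, and reserved exits for $p>m$.
   - For any other $z$, call $\mathrm{RUN}(\alpha p,z,F)$.

The gambler executes $\mathrm{RUN}(\emptyset,\text{root},f)$, where $f$ presents a leaf. By induction on $|\alpha|$, each pair $(\alpha,u)$ is run at most once.

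Let $v$ be a node of level $k<N$. *Run $\alpha$ of $v$* is the run with address $\alpha$ whose block contains $k$ and which starts at $v$ or an ancestor of $v$. Its $p$th pass is *pass $\alpha p$ of $v$*. A given run or pass need not take place. Two properties follow directly from the definition.

**(P1)** During pass $\alpha$ of $v$, leaves below $v$ are presented only within run $\alpha$ of $v$.

**(P2)** Nothing is presented below a closed node during the pass in which it is closed. Nothing is presented below a reserved exit during the first $m$ passes of its run.

**Lemma 2:** With probability at least $3/4$, at least $Z/2$ leaves are presented.

*Proof:* We show by downward induction on $|\alpha|$ that a run with $\alpha\ne\emptyset$ misses a given exit with probability at most $1/(4r_\alpha)$. This is clear for $|\alpha|=g$.

In pass $p$, the path to the exit crosses $r_{\alpha p}$ smaller blocks and $t$ gates. By induction and the union bound, the exit is reached with probability at least $1/2$. It is thus reached and open with probability at least $1/4$, independently in each pass. The probability of missing it is at most

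$$(3/4)^m+\varphi_\alpha(3/4)^t\le 1/(4r_\alpha).$$

For $\alpha=\emptyset$ the same argument gives $(3/4)^m\le1/8$. Markov's inequality completes the proof. $\square$

### C. What the Coder Cannot Foresee

Fix a strategy of the coder. Let $h(I,\tau)$ be the fraction of the interval $I$ that consists of holes at time $\tau$. An interval of level $k$ is *live* at time $\tau$ if $h(I,\tau)\le1/2$ and all regions that meet it belong to leaves below one node of level $k$. That node is its *owner*. If two live intervals are nested, the owner of the smaller descends from the owner of the larger.

For a run $(\alpha,u)$ with $|\alpha|<g$, we consider two kinds of *tests*. Each has a level $L$, a probability $q$, and a set $B$ determined just before the relevant coins are tossed.

- **Reservation test**, at the start of the run. Here $L$ is the level of the exits and $q=\varphi_\alpha$. The set $B$ is the union of the live intervals of level at least $L$ whose owners are below $u$.
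- **Gate test**, at the start of a pass, for $j\in\{1,\dots,t\}$ and a power of two $\theta\in[d,1]$. Here $L$ is the first level of segment $j$ and $q=1/(4J)$. The set $B$ consists of the points that lie in a live interval of segment $j$ with owner below $u$, but in no interval of segment $j$ with $h\le\theta$.

Each point of $B$ determines one node of level $L$, namely the ancestor at that level of the owners in question. Let $B^*$ be the set of points of $B$ whose node is then reserved or closed, respectively.

**Lemma 3:** With probability at least $3/4$, both of the following hold.

a) For every test and every interval $I$ of level less than $L$,
$$|B^*\cap I|\ge q|B\cap I|-\varepsilon|I|. \tag{8}$$

b) For every node $v$ of level less than $N$ and every address $\gamma$ of length $g_0$, at most a fraction $2^{1-g_0}$ of the leaves below $v$ are presented in pass $\gamma$ of $v$.

*Proof:* We use Hoeffding's inequality [10]. A sum of independent variables with ranges $[0,c_i]$ deviates from its mean by $\lambda$, in a given direction, with probability at most $\exp(-2\lambda^2/\sum c_i^2)$.

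For a), condition on the history before the coins of the test are tossed. The points of $B$ that determine a given node are covered by disjoint live intervals, each at least half filled by leaves below that node. Their measure is therefore at most $2Ab^{N-L}\le8A|I|/b$. So (8) fails with probability at most $\exp(-\varepsilon^2b/(4A))$.

Only intervals that meet $B$ matter. The union of the live intervals has measure at most $2AZ$, and each of them has length at least 1. Hence at most $2AZN$ intervals meet $B$.

For b), imagine all coins tossed in advance. A leaf can be presented in pass $\gamma$ of $v$ only if $g_0$ specified exits on its path are open, one in the pass named by each nonempty prefix of $\gamma$. These are independent fair coins, attached to nodes strictly below $v$. The fraction of leaves that meet this condition is an average of $b$ independent variables in $[0,1]$, one for each child of $v$, with mean $2^{-g_0}$. It exceeds $2^{-g_0}+\varepsilon$ with probability at most $\exp(-2\varepsilon^2b)$.

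Each of $A$, $t$, $\Lambda$ and the number of addresses is at most $N$. So there are at most $Z^3=2^{3N^2}$ events in all. Since $b=2^N$, the union bound suffices. $\square$

From now on, fix an outcome of the coins for which the conclusions of Lemmas 2 and 3 hold.

## IV. FEW INTERVALS CAN BE FILLED

### A. Winners and Cells

Put $Y(I,\tau)=h(I,\tau)+d$. The *progress* of $I$ between times $\tau\le\tau'$ is $\log\big(Y(I,\tau)/Y(I,\tau')\big)$. Progress is nonnegative and additive, and its total over the whole game is at most $\Lambda$.

An interval is *clean* if it is live at the end of the game. Nothing inside a clean interval changes except when a leaf below its owner is presented. The runs and passes of a clean interval are those of its owner.

For a short address $\alpha_0$, an *$\alpha_0$-winner* is a clean interval that is live at the start of its pass $\alpha_0$ and makes progress at least $X$ during that pass. It remains live from then on.

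**Lemma 4:** A clean interval whose final hole fraction is at most $d$ is an $\alpha_0$-winner for some short $\alpha_0$.

*Proof:* The interval $I$ first becomes half filled during some pass $\gamma$ with $|\gamma|=g_0$. By Lemma 3b), that pass fills at most $A\cdot2^{1-g_0}\cdot4|I|=|I|/4$ of it. At the end of the pass, $I$ is live and $h\ge1/4$. Its later progress is thus at least $\log(1/(8d))=g_0(m+t)X$.

By (P1), all this progress is made in passes $\gamma_1\cdots\gamma_{i-1}p$ with $i\le g_0$ and $p>\gamma_i$. There are at most $g_0(m+t)$ of them. $\square$

Fix $\alpha_0$, call the $\alpha_0$-winners simply *winners*, and put $\Omega=2ANZ$. We will show that their lengths, summed over all levels, are a small fraction of $\Omega$.

For $0\le e\le E$, an *$e$-cell* consists of an $e$-block and a winner $I$ that is maximal under inclusion among the winners with level in that block. We call $I$ the *top* of the cell and $J^e|I|$ its *mass*. The winners *in* the cell are those contained in $I$ whose level lies in the block.

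Each winner is in exactly one $e$-cell, and the 0-cells are the winners themselves. All winners in an $e(\alpha)$-cell have the same run $\alpha$, because their owners descend from the owner of the top. The same is true for every prefix of $\alpha$.

The $(e-1)$-cells in an $e$-cell have total mass at most the mass of that cell. The tops of the $E$-cells are disjoint and at least half filled. Therefore, for every $e$, the $e$-cells have total mass at most $\Omega$.

An $e$-cell with $e\ge1$ is *porous* if its $(e-1)$-cells have total mass at most $1-\kappa$ times its own. The next lemma is the familiar fact that a set which is porous at many scales is small.

**Lemma 5:** The winners that are in at least $s$ porous cells have total length at most $2^{-t}\Omega$.

*Proof:* Give each winner in an $e$-cell its length as weight, and divide the weight by $1-\kappa$ once for each porous cell of scale at most $e$ that it is in. By induction on $e$, the weights sum to at most the mass of the cell. Take $e=E$ and use $(1-\kappa)^s\le2^{-t}$. $\square$

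### B. Typical Winners

Let $\alpha=\beta p$ be $\alpha_0$ or an extension of it. Consider an $e(\beta)$-cell with top $I_0$, whose pass $\alpha$ takes place. Call it the *parent cell*, and let $\tau^-$ and $\tau^+$ be the start and end of that pass.

Fix one of these two times. For a point $\xi\in I_0$, let $Y_k(\xi)$ be the value of $Y$ on the interval of level $k$ that contains $\xi$. Take the value on $I_0$ as the first reference value, and go down the levels. Declare a *stop* whenever $Y_k(\xi)$ is at least twice, or at most half, the reference value, and make $Y_k(\xi)$ the new reference value.

For uniform $\xi\in I_0$, the sequence $Y_k$ is a martingale with values in $[d,2]$. Let $\rho$ range over the ratios of successive reference values, ending with the ratio of $Y_{N-1}$ to the last reference value. Each ratio has conditional mean 1, so

$$\mathbb E\sum(\rho-1-\ln\rho)=-\mathbb E\sum\ln\rho\le\ln(2/d).$$

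Every term is nonnegative, and a stop contributes more than $0.19$. The average number of stops is therefore at most $4\Lambda$ for each of the two times. From now on, "stop" refers to either time.

Consider an $e(\alpha)$-cell with top $I$ in the parent cell. A point $\xi\in I$ is *good* for this cell if it lies in a winner $I''$ of the parent cell such that:

- the level of $I''$ is beyond the block of the $e(\alpha)$-cell;
- $\xi$ has no stop at any level greater than that of $I$ and at most that of $I''$.

For such a point, at each of the two times, the values $Y_k(\xi)$ from $I$ down to $I''$ are within a factor 4 of one another. Let $D\subseteq I$ be the set of points that are not good.

A winner in the cell is *$\alpha$-typical* if $D$ occupies at most a fraction $\varphi_\alpha/8$ of that winner, and at most the same fraction of $I$.

**Lemma 6:** The winners in the parent cell that are not $\alpha$-typical have total length at most $72\Lambda2^{-t/3}$ times the mass of the parent cell.

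*Proof:* Fix $\xi\in I_0$. Let $k_1<k_2<\cdots$ be the levels of the tops that contain $\xi$, among the $e(\alpha)$-cells in the parent cell. The point is good for the $i$th cell unless that cell is the last one, or a stop lies in $(k_i,k_{i+1}]$. Integrating over $\xi$ gives

$$\sum_{\text{cells}}|D|\le(1+8\Lambda)|I_0|\le9\Lambda|I_0|.$$

At any one level of a cell, the atypical winners have total length at most $8|D|/\varphi_\alpha$. A cell has $J^{e(\alpha)}$ levels, and $J^{e(\alpha)}/\varphi_\alpha=2^{-t/3}J^{e(\beta)}$. $\square$

### C. Progress Forces Porosity

**Lemma 7:** Let $|\alpha|<g$, and suppose that an $\alpha$-typical winner makes progress at least $m$ in pass $\alpha$. Then:

a) the top of its $e(\alpha)$-cell makes progress at least $m-4$ in that pass;

b) the winner makes progress at most $m$ during the first $m$ passes of run $\alpha$;

c) its $e(\alpha)$-cell is porous.

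*Proof:* Let $I$ be the top of the cell, and write $\varphi=\varphi_\alpha$. The winner contains a good point. Its value of $Y$ is therefore within a factor 4 of that of $I$, both at $\tau^-$ and at $\tau^+$. This proves a).

By (P1), run $\alpha$ takes place, and all changes to $I$ during pass $\alpha$ occur within that run. Let $\sigma$ be the start of the run, and let $\tau_j$ be the end of its pass $m+j$, for $0\le j\le t$. Put $\eta=Y(I,\sigma)$. By a),

$$d\le Y(I,\tau_t)\le2^{4-m}\eta. \tag{9}$$

Each good point thus lies in a winner $I''$ beyond the block with $h(I'',\sigma)\ge\eta/4-d\ge\eta/8$. All winners in the parent cell have the same pass $\alpha_0$, which starts no later than $\sigma$. So they are all live from time $\sigma$ on.

*The first $m$ passes.* Let $I'\subseteq I$ be any interval with level in the block. All good points belong to the set $B$ of the reservation test. By (7) and (8), the good points in $B^*\cap I'$ have measure at least

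$$\varphi\big(|I'|-|D\cap I'|\big)-\varepsilon|I'|-|D\cap I'|\ \ge\ \tfrac34\varphi|I'|-2|D\cap I'|.$$

The winners $I''$ of these points are clean, and their owners are at or below reserved exits. By (P2), they keep all their holes until $\tau_0$. The maximal ones are disjoint subintervals of $I'$, so

$$\frac8\eta\,h(I',\tau_0)\,|I'|\ \ge\ \tfrac34\varphi|I'|-2|D\cap I'|. \tag{10}$$

Apply (10) to the given winner. Its hole fraction at $\tau_0$ is at least $\eta\varphi/16$, while its value of $Y$ at $\sigma$ is at most $4\eta$. Its progress between these times is at most $\log(64/\varphi)\le m$. This proves b).

*The late passes.* Suppose that the cell is not porous. Let $U_j$ be the part of $I$ that is not covered by winners of segment $j$. Then

$$\sum_{j=0}^t|U_j|<\kappa J|I|. \tag{11}$$

In particular $U_0\ne I$, so the level of $I$ lies in segment 0.

Let $\theta_0$ be the power of two in $[2^{4-m}\eta,\,2^{5-m}\eta)$, and put $\theta_j=2^{jt}\theta_0$. By (7) and (9),

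$$d\le\theta_0\le\theta_t\le\eta\varphi/64\le1. \tag{12}$$

Let $V_j$ be the union of the intervals $I'\subseteq I$ of segment $j$ with $h(I',\tau_{t-j})\le\theta_j$. By (9), $V_0=I$. We show that little is lost in going one segment down and one pass back in time.

Fix $j<t$. Take the gate test for segment $j+1$ and threshold $\theta_{j+1}$, in the pass from $\tau_{t-j-1}$ to $\tau_{t-j}$. Since winners are live,

$$V_j\setminus V_{j+1}\subseteq(B\cap V_j)\cup U_{j+1}. \tag{13}$$

Let $I'$ be one of the maximal intervals that define $V_j$. A point of $B^*\cap I'$ outside $U_{j+1}$ lies in a winner of segment $j+1$. By the definition of $B$, this winner has hole fraction greater than $\theta_{j+1}$ at the start of the pass. Its owner is at or below a closed gate, so that fraction is unchanged at the end of the pass.

At the end of the pass, $I'$ has hole fraction at most $\theta_j$. Such winners therefore cover at most $2^{-t}|I'|$. With (8), this gives

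$$\frac{|B\cap I'|}{4J}\le|U_{j+1}\cap I'|+(2^{-t}+\varepsilon)|I'|.$$

Summing over $I'$ and using (13),

$$|V_j\setminus V_{j+1}|\le5J|U_{j+1}|+8J2^{-t}|I|.$$

Summing over $j$ and using (11),

$$|I\setminus V_t|\le\big(5J^2\kappa+8J^22^{-t}\big)|I|<|I|/2.$$

On the other hand, sum (10) over the maximal intervals that define $V_t$. By (12) and typicality,

$$\tfrac18\varphi|I|\ \ge\ \tfrac34\varphi|V_t|-\tfrac14\varphi|I|.$$

Hence $|V_t|\le|I|/2$. This contradiction proves c). $\square$

### D. The Waste

**Theorem 4:** For every short $\alpha_0$, the $\alpha_0$-winners have total length at most $2^{-t/4}\Omega$.

*Proof:* For a given winner, let $\mathcal T$ consist of $\alpha_0$ and those of its extensions $\alpha$ by late letters for which the winner makes progress at least $m$ in pass $\alpha$. This is a late tree.

Suppose that the winner is in fewer than $s$ porous cells and is $\alpha$-typical for every $\alpha\in\mathcal T$. By Lemma 7c), the addresses in $\mathcal T$ of length less than $g$ use fewer than $s$ scales. Then $\mathcal T$ has no address of length $g$, since the prefixes of such an address of lengths $g_0,\dots,g-1$ would use $s$ scales. Lemma 1 now gives $|\mathcal T|<R$.

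For each $\alpha\in\mathcal T$, divide the progress in pass $\alpha$ among the passes of run $\alpha$. The first $m$ passes together contribute at most $m$, by Lemma 7b). Each late pass outside $\mathcal T$ contributes less than $m$. The late passes in $\mathcal T$ are divided in turn. The progress in pass $\alpha_0$ is therefore at most $|\mathcal T|(t+1)m<X$, contrary to the definition of a winner.

So every winner is either counted by Lemma 5, or is atypical for some $\alpha\in\mathcal T$. In the second case, choose a shortest such $\alpha=\beta p$. Either $\alpha=\alpha_0$, or $\beta\in\mathcal T$ and the winner is $\beta$-typical. In the latter event, Lemma 7a) shows that the top of its $e(\beta)$-cell makes progress at least 1 in pass $\beta$.

Addresses of the same scale have the same length, so for a fixed top their passes are disjoint in time. A fixed cell thus arises in this way for at most $\Lambda$ addresses $\beta$, each with $t$ choices of $p$. Over all scales, the pairs (parent cell, $\alpha$) that arise have total mass at most $\big(1+(E+1)\Lambda t\big)\Omega$.

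By Lemmas 5 and 6, the winners have total length at most

$$\Big(2^{-t}+72\Lambda2^{-t/3}\big(1+(E+1)\Lambda t\big)\Big)\Omega .$$

Since $E$ and $\Lambda$ are bounded by polynomials in $t$, this is at most $2^{-t/4}\Omega$. $\square$

*Proof of Theorem 2:* At least half of the leaves are presented. So at each level at least a third of the nodes are heavy, and the intervals chosen by the coder have total length at least $NZ/12$.

A chosen interval with hole fraction at most $d$ is clean, and by Lemma 4 it is a winner for some short address. By (6) and Theorem 4, these intervals have total length at most

$$t^{25}2^{t/6}\cdot2^{-t/4}\cdot2ANZ\le NZ/24,$$

since $A=2^{o(t)}$. At some level, therefore, the chosen intervals with hole fraction greater than $d$ have total length at least $Z/24$. They are disjoint, so the waste is at least $dZ/24$. $\square$

## V. SUMMARY AND CONCLUSION

Each FS gambler with rational wagers can be turned into a sequential code at a constant cost. We have shown that an enumerable portfolio of such gamblers can beat every sequential code by $(\log n)^{1/14}$ bits on some string of length at most $n$, for all large $n$. The same bound holds for $Km-KM$. The order $\log\log n$ of the Gács–Day theorem is thus not the true order of the gap. In view of (2),

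$$\log\ \max_{|x|\le n}\big(Km(x)-KM(x)\big)=\Theta(\log\log n).$$

The portfolio's capital is computable from below but not computable. By Levin's theorem this is unavoidable. The coder's loss comes from having to commit code space before learning which machines will join the portfolio.

The exponent $1/14$ has not been optimized. The argument does not determine the true exponent, which by (2) is at most 1.
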